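\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{The margin of victory in Building Nim, and the building of other heap games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
In {\sc building nim}, two players alternately place $2n$ tokens, one at a time, on $\ell$ empty stacks and then play {\sc nim}. Duch\^ene, Dufour, Heubach and Larsson conjectured that the first player wins when $\ell\geqslant5$ is odd and $2n>\ell+3$, and they proved this for five stacks. We show that her advantage is proportional to the length of the game. For every odd $\ell\geqslant5$ there is an $\varepsilon>0$ such that, for all large $n$, she wins even if her opponent may alter every stack by fewer than $\varepsilon n$ tokens before {\sc nim} begins. This lets us change the game that is built. For odd $\ell\geqslant5$ and sufficiently many tokens, the player who places the last token loses whenever the second stage is a heap game with Grundy values $g(h)\sim\lambda h$, $\lambda>0$. This covers every arithmetic periodic game with positive saltus. The constants in these results come from a compactness argument and are not explicit. We also estimate the margin on three stacks. Finally, for fixed $\ell$, the smallest set of final positions to which the second player can confine play has size of order $n^{\lfloor(\ell-1)/2\rfloor}$, the order achieved by mirroring.

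\medskip
\noindent{\bf Keywords}: Combinatorial game, Nim, scoring game, arithmetic periodicity

\noindent{\bf 2020 Mathematics Subject Classification}: 91A46, 91A05

\section{Introduction}

Few games are understood as completely as {\sc nim}. Two players take turns removing any positive number of tokens from one stack, and whoever cannot move loses. Its solution also governs every impartial \emph{heap game}, that is, every finite normal play game in which a move affects a single stack. Recall that a $\PP$-position is one that is lost by the player who is about to move.

\begin{theorem}[Bouton \cite{Bou}; Sprague and Grundy, see \cite{WW}]\label{SG}
The $\PP$-positions of {\sc nim} on $\ell$ stacks form the set
\[
\PP=\{(s_1,\ldots,s_\ell)\mid s_1\oplus\cdots\oplus s_\ell=0\},
\]
where $\oplus$ is binary addition without carries. If a stack of height $h$ has Grundy value $g(h)$ in a heap game, then $(s_1,\ldots,s_\ell)$ is a $\PP$-position of that game if and only if $(g(s_1),\ldots,g(s_\ell))\in\PP$.
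\end{theorem}

Many relatives of {\sc nim} are \emph{arithmetic periodic}: $g(h+p)=g(h)+s$ for all large $h$, with a period $p$ and a \emph{saltus} $s>0$. Examples are {\sc lasker's nim} \cite{WW}, the subtraction games that forbid only finitely many amounts \cite{Sie,SS}, and the partition games in which each move splits a stack into at least three parts \cite[Proposition 6]{DDLP}.

Duch\^ene, Dufour, Heubach and Larsson \cite{DDHL} asked what happens when the players construct the starting position themselves. Their game {\sc building nim} has two stages.
\begin{itemize}
\item In {\sc building}, P1 (she) and P2 (he) alternately add one token to one of $\ell$ initially empty stacks, P1 first, until a given number of tokens has been placed.
\item The resulting position is then played as {\sc nim}, and the alternation of turns continues.
\end{itemize}
P2 wins if the number of tokens is odd, and by mirroring he also wins if $\ell$ is even. For $2n$ tokens, it is shown in \cite{DDHL} that P2 wins on three stacks exactly when $n+1$ is a power of $2$, and that P1 wins on five stacks exactly when $n\geqslant5$. The authors conjecture that P1 wins for odd $\ell\geqslant5$ whenever $2n>\ell+3$. Their proof for five stacks is an induction with base cases checked by computer.

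The outcome alone does not reveal how large P1's advantage is. A single misplaced token spoils a Nim-sum, so her wins could be accidents of the last few binary digits. In that case they might disappear under a small handicap or a small change of rules. To measure her advantage, we view {\sc building} as a scoring game of fixed length, in the sense of \cite{Joh}. A \emph{round} is a move by P1 followed by a move by P2. Distances are taken in the norm $\|x\|=\max_i|x_i|$. For $\lambda>0$, let $\mu_\lambda(n,\ell)$ be the largest number such that P1 can force the position $y$ after $n$ rounds to satisfy
\[
\dist(\lambda y,\PP)\geqslant\mu_\lambda(n,\ell).
\]
We call $\mu_1(n,\ell)$ her \emph{margin}. It is positive exactly when she wins, and it is at most $2n$. The other values of $\lambda$ serve for other heap games. We prove the following.
\begin{enumerate}
\item For $\ell=3$, the margin is comparable, up to an additive constant, to the distance from $n$ to the nearest power of $2$ (Theorem~\ref{three}).
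\item Whatever game is played in the second stage, P2 can win only if it has at least $\ell^{-\ell}n^{\lfloor(\ell-1)/2\rfloor}$ $\PP$-positions with $2n$ tokens. The exponent is best possible (Theorem~\ref{size}).
\item For each odd $\ell\geqslant5$, the margin has order $n$ as $n\to\infty$ (Theorem~\ref{main}).
\item For each odd $\ell\geqslant5$ and each heap game with $g(h)\sim\lambda h$, $\lambda>0$, the player who places the last token loses once there are enough tokens (Corollary~\ref{heap}).
\end{enumerate}

The last two statements are the main results. They contain the conjecture of \cite{DDHL} for large $n$, although they do not address its exact threshold. We know of no earlier work on the margin, or on {\sc building} followed by a game other than {\sc nim}.

\section{Basic strategies and Nim-sum facts}

Stacks are labelled, $|x|$ is the sum of the coordinates of $x$, and inequalities between vectors are coordinatewise. For odd $\ell$, a vector $x$ is \emph{paired} if, after relabelling,
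\[
x_2=x_3,\quad x_4=x_5,\quad\ldots,\quad x_{\ell-1}=x_\ell.
\]
Stack $1$ is then the \emph{single} stack.

It helps to read a position horizontally. For $h\geqslant1$, the \emph{length of row $h$} is the number of stacks of height at least $h$. The \emph{row strategy} is to add a token to the lowest row of even length, which may be an empty row. On three stacks this is Strategy~I of \cite{DDHL}.

\begin{lemma}\label{row}
Let $\ell$ be odd, and suppose that {\sc building} starts from stacks of height at most $s$, where $s\geqslant 0$ is an integer. Then P1 can follow the row strategy. From round $\ell s+1$ on, each of her moves leaves a paired position whose single stack is a tallest stack.
\end{lemma}

\begin{proof}
Give row $0$ the odd length $\ell$. If $h$ is the lowest row of even length, then row $h-1$ has odd length and is therefore strictly longer. So some stack has height $h-1$, and the move is legal.

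Let $E$ be the number of rows of positive even length, and let $H$ be the greatest height. If $x_1\geqslant\cdots\geqslant x_\ell$, then $E=(x_2-x_3)+\cdots+(x_{\ell-1}-x_\ell)$. Hence the desired positions are those with $E=0$.

When $E\geqslant1$, the move of P1 lowers $E$ by one and preserves $H$. A move of P2 either opens a new row, which raises $H$ by one and preserves $E$, or preserves $H$ and changes $E$ by one. Thus $E+H$ does not increase in a round that begins with $E\geqslant1$. Initially $E+H\leqslant2s$. If the first $R$ rounds all begin with $E\geqslant1$, then at most $2\ell s$ tokens are present after them, so $R\leqslant\ell s$.

Therefore one of the first $\ell s+1$ rounds begins with $E=0$. Finally, in any round that begins with $E\leqslant1$, P1 leaves $E=0$ and P2 leaves $E\leqslant1$.
\end{proof}

Next we need a certificate for a nonzero Nim-sum that survives perturbation. For $j\in\mathbb Z$, a \emph{$j$-mark} is a positive odd multiple of $2^j$. A number is a $j$-mark for at most one $j$. For real $c\geqslant0$, let $w_j(c)$ be the number of $j$-marks in $(0,c]$, modulo $2$. For $y\in\mathbb R_{\geqslant0}^\ell$, put $w_j(y)=\sum_iw_j(y_i)$ modulo $2$. For an integer position, these are the digits of the Gray code of the Nim-sum. We call $y$ \emph{safe} if there is a $j$ such that $w_j(y)=1$ and no coordinate of $y$ is a $j$-mark.

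\begin{lemma}[Nim-sum facts]\label{facts}
The following statements hold.
\begin{enumerate}
\item[(NS1)] The unsafe points form a closed set, which contains $2^s\PP$ for every $s\in\mathbb Z$.
\item[(NS2)] If $c>0$, then $J=\{j\mid w_j(c)=1\}$ has at least two elements. If it has exactly two, and $c$ is a $t$-mark with $t\in J$, then $c=2^t$ and $J=\{t-1,t\}$.
\item[(NS3)] If $0\leqslant A<B$ are integers, then for some $j$ there is a $j$-mark $u$ with $A<u\leqslant B$ and
$2^{j+1}-(B-A)\leqslant A\oplus B<2^{j+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b_j(c)=\lfloor c/2^j\rfloor\bmod2$ be the binary digits of $c$. The number of $j$-marks in $(0,c]$ is $\lfloor c/2^j\rfloor-\lfloor c/2^{j+1}\rfloor$, so $w_j(c)\equiv b_j(c)+b_{j+1}(c)\pmod2$.

(NS1): The function $w_j$ is locally constant away from the $j$-marks, which form a closed set. So the safe points form an open set. At a point $y\in2^s\PP$ every sum $\sum_ib_j(y_i)$ is even, so every $w_j(y)$ is zero.

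(NS2): The digits of $c$ vanish for large $j$, are not all zero, and include infinitely many zeros as $j\to-\infty$. Hence they change value at least twice. If $c$ is a $t$-mark, then $b_t(c)=1$ and all lower digits vanish, so $t-1\in J$. If $J=\{t-1,t\}$, then all higher digits vanish too.

(NS3): Let $j$ be the highest digit in which $A$ and $B$ differ, and obtain $u$ from $B$ by setting the digits below $j$ to zero. Write $A=u-1-\alpha$ and $B=u+\beta$, where $0\leqslant\alpha,\beta<2^j$. Then $A\oplus B=2^{j+1}-1-(\alpha\oplus\beta)$, and $\alpha\oplus\beta\leqslant\alpha+\beta=B-A-1$.
\end{proof}

\section{Main results}

We begin with two direct applications of the row strategy. For $t>0$, let $\Delta(t)$ be the distance from $t$ to $\{2^k\mid k\in\mathbb Z\}$. Note that $\Delta(t)\leqslant t$.

\begin{theorem}\label{three}
For all $n\geqslant1$ and $\lambda>0$,
\[
\tfrac18\Delta(\lambda n)-2\lambda\leqslant\mu_\lambda(n,3)\leqslant\Delta(\lambda n)+2.
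\]
\end{theorem}

\begin{proof}
For the upper bound, P2 uses Strategy~II of \cite{DDHL}. He answers a move on stack $1$ on stack $2$, and any other move on stack $1$. The final position is $y=(n,x,n-x)$. If $\lambda n\leqslant2$, then $\lambda y$ is within $2$ of the origin. Otherwise, let $2^k$ be a power of $2$ nearest to $\lambda n$, let $q=2^k-1$, and let $a$ be an integer nearest to $qx/n$. Then $(q,a,q-a)$ belongs to $\PP$ and is within $\Delta(\lambda n)+2$ of $\lambda y$.

For the lower bound, P1 uses the row strategy. After her last move, the position multiplied by $\lambda$ is $(c,a,a)$ with $c\geqslant a$. Put $t=(c+2a)/2=\lambda(n-\frac12)$. Let $(A\oplus B,A,B)$, with $A\leqslant B$, be a nearest point of $\PP$, and let $h$ be its distance. We claim that $\Delta(t)\leqslant8h$. This is clear if $c\leqslant5h$, because $t\leqslant3c/2$.

If $A=B$, then $c\leqslant h$. Otherwise, take $j$ and $u$ from (NS3). Then $|a-u|\leqslant h$ and $2^{j+1}-3h\leqslant c\leqslant2^{j+1}+h$. If $u=2^j$, then $|t-2^{j+1}|\leqslant5h/2$. If $u\geqslant3\cdot2^j$, then $a\leqslant c$ gives $2^j\leqslant2h$, and so $c\leqslant5h$. This proves the claim. The last token changes the distance by at most $\lambda$, and $\Delta(t)\geqslant\Delta(\lambda n)-\lambda/2$.
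\end{proof}

Lemma~\ref{row} applies to any starting position, so P1 may apply it to a position that exists only in her imagination. This gives a result for arbitrary rulesets, with $T$ in the role of the $\PP$-positions that have $2n$ tokens.

\begin{theorem}\label{size}
Let $\ell\geqslant3$, $n\geqslant1$ and $k=\lfloor(\ell-1)/2\rfloor$. The least size of a set $T$ in which P2 can force the position to lie after $n$ rounds is between $n^k/\ell^{\ell}$ and $\binom{n+k}{k}$.
\end{theorem}

\begin{proof}
For the upper bound, P2 divides the stacks into $k+1$ groups, all of them pairs except for one singleton when $\ell$ is odd. He answers a move in a pair on the other stack of that pair, and a move on the singleton on the singleton. The final position depends only on the number of rounds spent in each group.

For the lower bound, first let $\ell=2k+1$, and put $s=\lfloor(n-1)/\ell\rfloor$. Given $v\in\{0,\ldots,s\}^\ell$, P1 can follow the row strategy as if play had started from $v$. Since P2 can force $T$, Lemma~\ref{row} gives a $y\in T$ such that $y+v$ is a paired position with one token added.

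Now fix $y$ and count the vectors $v$ with this property. There are $\ell$ choices for the added token and $\ell(\ell-2)\cdots3\leqslant\ell^k$ choices for the pairing. After that, $k+1$ coordinates of $v$ determine the others. Hence
\[
(s+1)^{2k+1}\leqslant|T|\,\ell^{k+1}(s+1)^{k+1}.
\]
As $s+1\geqslant n/\ell$, we obtain $|T|\geqslant n^k/\ell^\ell$. If $\ell=2k+2$, then P1 treats the last two stacks as one, and the same count applies to the image of $T$ on $\ell-1$ stacks.
\end{proof}

We turn to the main theorem, in which P2 may even choose a nonempty starting position.

\begin{theorem}\label{main}
For every odd $\ell\geqslant5$ there are $\varepsilon>0$ and $n_0$ with the following property. Let $n\geqslant n_0$ and $\lambda>0$, and let {\sc building} start from any stacks of height at most $n/(3\ell)$. Then P1 can force the position $y$ after $n$ rounds to satisfy
\[
\dist(\lambda y,\PP)\geqslant\varepsilon\lambda n.
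\]
\end{theorem}

With $\lambda=1$, this says that P1 wins even if P2 may change every stack by fewer than $\varepsilon n$ tokens before {\sc nim} starts. She also forces a Nim-sum of at least $\varepsilon n$, since a position with Nim-sum $S$ is within distance $S$ of $\PP$. The freedom to choose $\lambda$ gives the result for other games.

\begin{corollary}\label{heap}
Let $\ell\geqslant5$ be odd, and let $\varepsilon$ be as in Theorem~\ref{main}. Suppose that {\sc building} on $\ell$ empty stacks is followed by a heap game whose Grundy values satisfy
\[
|g(h)-\lambda h|\leqslant\tfrac13\varepsilon\lambda h+C\qquad(h\geqslant0)
\]
for some $\lambda>0$ and $C$. If the number of tokens is sufficiently large, then the player who places the last token loses. This applies whenever $g(h)\sim\lambda h$ with $\lambda>0$, and in particular to every arithmetic periodic game with positive saltus.
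\end{corollary}

\begin{proof}
With $2n$ tokens, P1 applies Theorem~\ref{main}. With $2n+1$ tokens, P2 applies it to the position after the first move, with the roles exchanged. In both cases $(g(y_1),\ldots,g(y_\ell))$ is within $\frac13\varepsilon\lambda(2n+1)+C$ of $\lambda y$. For large $n$ this is less than $\varepsilon\lambda n$, so that vector is not in $\PP$. By Theorem~\ref{SG}, the player who starts the second stage wins.
\end{proof}

Here is the idea of the proof of Theorem~\ref{main}. P1 pairs the stacks and then mirrors. By (NS2), this leaves at least two indices $j$ with $w_j=1$. To finish near $\PP$, P2 must steer stacks towards $j$-marks for both indices. These stacks cannot arrive early, or P1 would push them all past their marks. In fact each of the two indices must absorb half of the remaining tokens, which leaves P2 no spare time. P1 then stops mirroring and runs one stack to a much finer mark. P2 has to follow with another stack, and the position becomes safe. This last step is related to the strategy of playing high in \cite{DDHL}.

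To avoid error terms, we let the size of a token tend to zero. The device is in the spirit of the stable bridges of differential games \cite{KS}. From now on, $\ell\geqslant5$ is odd. For $\tau>0$, consider $M$ rounds of {\sc building} from an integer position $X$, ending in $Y$. Let $V_\tau(X,M)$ be the value of the game in which P1 maximizes, and P2 minimizes, the distance from $\tau Y$ to the set of unsafe points. A state $(x,m)\in\mathbb R_{\geqslant0}^\ell\times\mathbb R_{\geqslant0}$ is \emph{tenable} if there are sequences with
\begin{equation}\label{ten}
\tau_\nu\to0,\qquad\tau_\nu X_\nu\to x,\qquad\tau_\nu M_\nu\to m,\qquad V_{\tau_\nu}(X_\nu,M_\nu)\to0.
\end{equation}
We will use only two properties of tenable states. One comes from a plan that P1 fixes in advance, and the other comes from mirroring.

\begin{lemma}\label{plays}
Let $(x,m)$ be tenable, with $m>0$.
\begin{enumerate}
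\item[(i)] For every real vector $p\geqslant0$ with $|p|=m$, there is an unsafe $y\geqslant x+p$ with $|y|=|x|+2m$.
\item[(ii)] Suppose that $x$ is paired, and choose one of its pairs. There is a continuous path $x(r)$, with $r$ running from $m$ down to $0$, such that $x(m)=x$ and $|x(r)|=|x|+2(m-r)$. Every state $(x(r),r)$ is tenable and is paired with the same pairs. No stack shrinks along the path, and in every time interval each stack of the chosen pair gains at least half as much as the single stack.
\end{enumerate}
\end{lemma}

\begin{proof}
Take sequences as in \eqref{ten}, and let P2 play optimally. The value at the end of each round is then at most $V_{\tau_\nu}(X_\nu,M_\nu)$, whatever P1 does.

(i) Choose integer vectors $P_\nu\geqslant0$ with $|P_\nu|=M_\nu$ and $\tau_\nu P_\nu\to p$. Let P1 distribute her tokens according to $P_\nu$. The scaled final positions are bounded, so they have a limit point $y$. It satisfies $y\geqslant x+p$ and $|y|=|x|+2m$, and it is unsafe by (NS1).

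(ii) P1 makes an arbitrary first move. After that she answers each move in a pair on the other stack of that pair. She answers the moves on the single stack alternately on the two stacks of the chosen pair. Throughout play, the difference within each pair stays within $3$ of its initial value. The assertion about gains holds up to a bounded number of tokens.

Let $x^\nu(r)$ be $\tau_\nu$ times the position when $\lfloor rM_\nu/m\rfloor$ rounds remain. Then
\[
\|x^\nu(r)-x^\nu(r')\|\leqslant2\tau_\nu M_\nu|r-r'|/m+2\tau_\nu.
\]
By the Arzel\`a--Ascoli theorem, applied to the piecewise linear interpolations, a subsequence converges uniformly to a continuous path. The bounded errors vanish in the limit. Each $(x(r),r)$ is tenable by the first paragraph.
\end{proof}

A path as in (ii), starting with $x_1>0$, will be called a \emph{mirror line}. For a mirror line, write
\[
z=x(0),\qquad d_i(r)=z_i-x_i(r).
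\]
Thus $d_i(r)$ is the amount that stack $i$ has yet to receive when time $r$ remains. These functions are continuous and nondecreasing. They agree on the two stacks of a pair, and $\sum_id_i(r)=2r$. Stack $i$ is \emph{moving} if $d_i(r)>0$ for all $r>0$, and otherwise it is \emph{resting}. Put
\[
J=\{j\mid w_j(z)=1\},\qquad G_j=\{i\mid z_i\text{ is a $j$-mark}\}.
\]
The sets $G_j$ are disjoint. As $z$ is paired, $w_j(z)=w_j(z_1)$, so $|J|\geqslant2$ by (NS2).

Fix $j\in J$. For all sufficiently small $r>0$,
\begin{equation}\label{iso}
\text{for each $i$, no $j$-mark other than $z_i$ lies within $2r$ of $z_i$.}
\end{equation}
Any $y\geqslant x(r)$ with $|y|=|x(r)|+2r$ satisfies $\|y-z\|\leqslant2r$, since $y_i$ and $z_i$ both lie in $[x_i(r),x_i(r)+2r]$. Suppose that \eqref{iso} holds and that such a $y$ has $y_i\ne z_i$ for all $i\in G_j$. Then no coordinate of $y$ is a $j$-mark, and
\begin{equation}\label{par}
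w_j(y)\equiv1+\#\{i\in G_j\mid y_i<z_i\}\pmod2.
\end{equation}

\begin{lemma}\label{budget}
On a mirror line, $J$ has exactly two elements, and for both of them
\begin{equation}\label{half}
\sum_{i\in G_j}d_i(r)=r
\end{equation}
for all sufficiently small $r$. Every moving stack belongs to $G_j$ for some $j\in J$.
\end{lemma}

\begin{proof}
Let $j\in J$, and let $r>0$ satisfy \eqref{iso}. Suppose that the sum in \eqref{half} is less than $r$. Choose $p\geqslant0$ with $|p|=r$ and $p_i>d_i(r)$ for all $i\in G_j$. Lemma~\ref{plays}(i), applied to $(x(r),r)$, gives an unsafe $y$ with $y_i>z_i$ for all $i\in G_j$. But such a $y$ is safe by \eqref{par}.

So for each $j\in J$ the sum is at least $r$ when $r$ is small. The sets $G_j$ are disjoint, $|J|\geqslant2$, and the sum over all stacks is $2r$. Hence $|J|=2$, equality holds for both indices, and $d_i(r)=0$ for the stacks outside the two sets.
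\end{proof}

For a given mirror line, we call $r\in(0,m]$ \emph{small} if, at time $r$ and at all smaller positive times, \eqref{iso} and \eqref{half} hold for both $j\in J$ and $d_i$ vanishes for every resting stack. By Lemma~\ref{budget},
\begin{equation}\label{speed}
d_i(r)\leqslant r/2\qquad\text{if $r$ is small and stack $i$ belongs to a pair.}
\end{equation}

The next lemma describes the race to a finer mark.

\begin{lemma}\label{race}
Let $(x,r)$ be tenable. Suppose that $w_k(x)=0$ and that no coordinate of $x$ is a $k$-mark. Let $\theta_i$ be the distance from $x_i$ up to the next $k$-mark, and let $\theta=\min_i\theta_i$. Assume that $r=\theta+\sigma$, where $\sigma>0$ and $r+\sigma<2^{k+1}$. Then there are an unsafe $y$ with $|y|=|x|+2r$ and two distinct stacks $a,b$ such that
\begin{align*}
\theta_i\leqslant y_i-x_i&\leqslant\theta+2\sigma&&\text{for }i\in\{a,b\},\\
0<y_i-x_i&\leqslant2\sigma&&\text{for all other }i.
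\end{align*}
\end{lemma}

\begin{proof}
Choose $a$ with $\theta_a=\theta$. Apply Lemma~\ref{plays}(i) with $p_a=\theta+\sigma/\ell$ and $p_i=\sigma/\ell$ for $i\ne a$. Every stack gains a positive amount, and stack $a$ passes strictly beyond its next $k$-mark. It does not reach the following one, because $2r=\theta+(r+\sigma)<\theta+2^{k+1}$. If no other stack reached a $k$-mark, then $y$ would be safe. So some $b\ne a$ gains at least $\theta_b\geqslant\theta$. The upper bounds follow because the total gain is $2\theta+2\sigma$.
\end{proof}

We use the race twice. The first use shows that the single stack cannot rest.

\begin{lemma}\label{moving}
On every mirror line the single stack is moving. Moreover, $z_1=2^t$ and $J=\{t-1,t\}$ for some $t\in\mathbb Z$.
\end{lemma}

\begin{proof}
The second assertion follows from the first by Lemma~\ref{budget} and (NS2). Suppose, then, that stack $1$ is resting. All moving stacks now come in pairs.

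Choose $k<\min J$ such that $2^{k+1}$ is small and no $z_i$ is a $k$-mark. Then $w_k(z)=0$. For every moving stack, $z_i$ is a multiple of $2^{k+1}$ by Lemma~\ref{budget}. The same holds for $z_1$: its digits in the positions up to $k$ are all equal, since $k<\min J$, and so they are all zero.

Let $\theta$ be the least distance from $z_i$ up to the next $k$-mark, taken over the resting stacks. Stack $1$ shows that $0<\theta\leqslant2^k$. Choose $\sigma>0$ such that $2\sigma<2^k$ and $2\sigma<d_i(\theta)$ for every moving stack. Put $r=\theta+\sigma$, so that $r+\sigma<2^{k+1}$. By \eqref{speed}, every moving stack satisfies
\[
2\sigma<d_i(r)\leqslant r/2<2^k.
\]
For such a stack, $[x_i(r),z_i]$ contains no $k$-mark, and the next $k$-mark above $x_i(r)$ is at distance $2^k+d_i(r)>\theta+2\sigma$. For a resting stack, $x_i(r)=z_i$.

Hence Lemma~\ref{race} applies to $(x(r),r)$ with this value of $\theta$, and its stacks $a,b$ must both be resting. The resulting unsafe point has $y_i>z_i$ for every resting stack and $y_i<z_i$ for every moving stack. For $j\in J$, the set $G_j$ contains an even number of moving stacks. So $y$ is safe by \eqref{par}, a contradiction.
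\end{proof}

\begin{lemma}\label{key}
No state $(x,m)$ with $x$ paired, $x_1>0$ and $m>0$ is tenable.
\end{lemma}

\begin{proof}
Suppose otherwise, and take a mirror line from $(x,m)$. By Lemma~\ref{moving}, $z_1=2^t$ and $J=\{t-1,t\}$. In this proof we also require of a small $r$ that $2r<2^{t-1}$.

\medskip
{\bf Step 1:} $d_i(r)\geqslant d_1(r)/2$ for every stack $i$ and every small $r$.

Fix $r$ and $i\ne1$. Start a second mirror line from the tenable state $(x(r),r)$, taking the pair that contains $i$ as the chosen pair. Its endpoint $z'$ satisfies $\|z'-z\|\leqslant2r$. By Lemma~\ref{moving}, $z'_1$ is a power of $2$. So $z'_1=2^t$, and the two lines have the same set $J$.

Stack $1$ is moving on the second line, and therefore so is stack $i$. By Lemma~\ref{budget}, $z'_i$ is a $j$-mark for some $j\in J$, and \eqref{iso} forces $z'_i=z_i$. Thus stacks $1$ and $i$ gain exactly $d_1(r)$ and $d_i(r)$ along the second line. The inequality now follows from Lemma~\ref{plays}(ii).

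\medskip
{\bf Step 2:} All stacks lie in $G_{t-1}\cup G_t$, and $0<d_i(r)\leqslant r/2$ for every $i$ and every small $r$.

By Step 1 all stacks are moving, so they lie in $G_{t-1}\cup G_t$. In view of \eqref{speed}, only the upper bound for stack $1$ needs proof. Since $\ell\geqslant5$, Step 1 gives $2r=\sum_id_i(r)\geqslant3d_1(r)$, so $d_1(r)<r$. By \eqref{half}, $G_t$ contains a pair as well as stack $1$. Using \eqref{half} and Step 1 again, we get $r\geqslant2d_1(r)$.

\medskip
{\bf Step 3:} The race.

Let $\delta(r)=\min_id_i(r)$. This function is continuous and nondecreasing, and $0<\delta(r)\leqslant2r/5$ for small $r$. Choose $k<t-1$ such that $2^{k+1}$ is small. Every $z_i$ is a multiple of $2^{k+1}$, and $w_k(z)=0$. Choose $\sigma>0$ with $\sigma<2^k/10$ and $2\sigma<\delta(2^k)$. By the intermediate value theorem, there is an $r$ such that
\[
r-\delta(r)=2^k+\sigma,\qquad2^k\leqslant r\leqslant\tfrac53(2^k+\sigma).
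\]
Then $r+\sigma<2^{k+1}$, and Step 2 gives $2\sigma<d_i(r)<2^k$ for all $i$. Consequently no interval $[x_i(r),z_i]$ contains a $k$-mark. Lemma~\ref{race} therefore applies to $(x(r),r)$, with $\theta_i=2^k+d_i(r)$ and $\theta=2^k+\delta(r)$.

The resulting unsafe point has $y_i>z_i$ for the two stacks $a,b$, and $y_i<z_i$ for the other $\ell-2$ stacks. No coordinate of $y$ is a $(t-1)$-mark or a $t$-mark, and \eqref{par} gives
\[
w_{t-1}(y)+w_t(y)\equiv2+(\ell-2)\equiv1\pmod2.
\]
So $y$ is safe, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Suppose that the theorem fails. Then for each $\nu\geqslant1$ there are $n_\nu\geqslant\nu$, $\lambda_\nu>0$ and a starting position $S_\nu$ with heights at most $n_\nu/(3\ell)$, from which P2 can force
\[
\dist(\lambda_\nu y,\PP)<\lambda_\nu n_\nu/\nu.
\]
Multiply $\lambda_\nu$ by an integer power of $2$ to obtain $\tau_\nu$ with $1\leqslant\tau_\nu n_\nu<2$. Then $\tau_\nu\to0$, and (NS1) gives $V_{\tau_\nu}(S_\nu,n_\nu)<2/\nu$.

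Let P1 follow the row strategy for $\lfloor n_\nu/2\rfloor$ rounds, while P2 plays optimally for $V_{\tau_\nu}$. Call the resulting position $X_\nu$, and put $M_\nu=\lceil n_\nu/2\rceil$. We still have $V_{\tau_\nu}(X_\nu,M_\nu)<2/\nu$. For large $\nu$ we have $\lfloor n_\nu/2\rfloor\geqslant n_\nu/3+1$. By Lemma~\ref{row}, $X_\nu$ is then one token away from a paired position whose single stack is tallest. That stack has height at least $(n_\nu-2)/\ell$.

The states $(\tau_\nu X_\nu,\tau_\nu M_\nu)$ are bounded. Pass to a subsequence along which the pairing is constant and the states converge. The limit $(x,m)$ is tenable and paired, with $x_1\geqslant1/\ell$ and $m\geqslant1/2$. This contradicts Lemma~\ref{key}.
\end{proof}

\section{Discussion}

The assumption $\ell\geqslant5$ enters only in Steps 2 and 3 of Lemma~\ref{key}. On three stacks, the single stack can approach $2^t$ with $d_1(r)=r$, while the only pair approaches $2^{t-1}$. This is the scaled form of the second player wins found in \cite{DDHL}, and it accounts for the powers of $2$ in Theorem~\ref{three}.

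Some hypothesis on $g$ is needed in Corollary~\ref{heap}. If the only move is to remove one token, then $g(h)=h\bmod2$, and P2 wins whenever he places the last token. Our proof gives no values for $\varepsilon$ and $n_0$, and it needs a game long enough for P1 to pair the stacks. These limitations suggest the following questions.
\begin{enumerate}
\item How does the best $\varepsilon$ in Theorem~\ref{main} depend on $\ell$? Is it bounded below by a power of $1/\ell$?
\item Does Theorem~\ref{main} hold with no restriction on the starting heights?
\item Does the conclusion of Corollary~\ref{heap} hold for every heap game whose Grundy values are pairwise distinct?
\item Is the minimum in Theorem~\ref{size} exactly $\binom{n+k}{k}$?
\end{enumerate}

\end{document}
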